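\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Kamae's theorem for weak randomness\\ with an arbitrary selection sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence \(y\) with infinitely many ones selects from a sequence \(x\) the bits at which \(y\) equals 1.
Call \(x\) weakly random if its Kolmogorov complexity rate is 1.
Takahashi (2011) determined when the selected bits keep complexity rate 1 given \(y\), assuming that \(y\) has a positive density and is itself weakly random for a computable measure.
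We remove both assumptions, and also the conditioning: \(y\) preserves weak randomness if and only if it has positive lower density and complexity rate 0.
For \(y\) of positive lower density we find the largest conditional loss of complexity rate exactly.
For the unconditional loss we give two bounds, each asymptotically attained as the complexity rate of \(y\) tends to 0.
We also characterize, with no density assumption, the \(y\) that select a weakly random sequence from every Martin-L\"of random sequence.
\end{abstract}

\section{Introduction}
We ask which sets of positions can be read off from every incompressible sequence without producing a compressible one, and how much complexity is lost along the other sets.

Write \(\Omega=\{0,1\}^{\Nb}\), \([n]=\{1,\dots,n\}\) and \(x_1^n=x_1\cdots x_n\).
Throughout, \(y\in\Omega\) has infinitely many ones, at the positions \(\tau(1)<\tau(2)<\cdots\).
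Put \(x/y=x_{\tau(1)}x_{\tau(2)}\cdots\).
We use the same notation for finite strings, so \(x_1^n/y_1^n\) has length \(N_n=\sum_{i\le n}y_i\).
The \emph{lower density} of \(y\) is \(\liminf N_n/n\).
Its \emph{gaps} are the numbers \(\tau(j)-\tau(j-1)\), where \(\tau(0)=0\).

Let \(\N\) be the set of normal sequences and \(h\) the Kamae entropy.
For \(y\) of positive lower density, Kamae \cite{kamae} proved the equivalence of\\
(i) \(h(y)=0\),\\
(ii) \(x/y\in\N\) for all \(x\in\N\).\\
The implication from (i) to (ii) is due to Weiss \cite{weiss}.

Let \(K\) be prefix complexity and \(\R\) the set of Martin-L\"of random sequences for the uniform measure \(\lambda\).
Van Lambalgen \cite{lambalgen} asked whether, for suitably restricted \(y\), there is a corresponding equivalence of\\
(i) \(K(y_1^n)/n\to0\),\\
(ii) \(x/y\in\R\) for all \(x\in\R\).

Takahashi \cite{tak1} considered instead the \emph{weakly random} sequences,
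\[\W=\{x\in\Omega: K(x_1^n)/n\to1\}.\]
These are the sequences of effective Hausdorff dimension 1, or equivalently those that differ from a member of \(\R\) on a set of density zero \cite{gmsw}.
He showed that \(K(y_1^n)/n\to0\) is equivalent to statement (ii) below, under two assumptions.
The first is that \(\lim N_n/n\) exists and is positive.
The second is that \(y\) is weakly random for a computable measure \(P\), meaning that \(K(y_1^n)/n\) and \(-\frac1n\log P(y_1^n)\) converge to the same limit.
The measure is used to compress \(y\) by arithmetic coding.
Both assumptions remain in \cite{tak2,tak3}, which are the closest results known to us.
Our main result needs neither.

\begin{prop}\label{main}
For every \(y\) with infinitely many ones, the following are equivalent.\\
(i) \(\liminf N_n/n>0\) and \(K(y_1^n)/n\to0\).\\
(ii) \(K(x_1^n/y_1^n\mid y_1^n)/N_n\to1\) for all \(x\in\W\).\\
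(iii) \(x/y\in\W\) for all \(x\in\W\).
\end{prop}

Statement (iii) is the direct counterpart of Kamae's condition.
It is harder to refute than (ii), because \(x/y\) has to be compressed without access to \(y\).

Section~\ref{sec-adm} proves Proposition~\ref{main} by way of a characterization, at any density, of the \(y\) that map \(\R\) into \(\W\).
Section~\ref{sec-loss} makes the result quantitative.
For \(y\) of positive lower density we prove
\begin{multline}\label{exact}
\min_{x\in\W}\ \liminf_{n\to\infty}\frac{K(x_1^n/y_1^n\mid y_1^n)}{N_n}\\
=\max\Bigl\{0,\ 1-\limsup_{n\to\infty}\frac{K(y_1^n)}{N_n}\Bigr\},
\end{multline}
and the minimum is attained in \(\R\).
The underlying estimates have logarithmic error and also cover biased and dependent sources.
The unconditional loss per bit of \(x\) behaves differently.
If \(\alpha=\limsup K(y_1^n)/n\) tends to 0 while the lower density stays bounded away from 0, then this loss lies between \((1+o(1))\alpha/\log(1/\alpha)\) and \(\alpha\).
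Section~\ref{sec-ex} shows that both ends are asymptotically attained.

Two ideas come from earlier work.
Confining a sequence to a small recursively enumerable (r.e.) set, by means of a closed set that avoids a test, is a method from the study of lowness; see Terwijn and Zambella \cite{tz}.
Kuyper and Miller \cite{km} solve a related preservation problem, for Martin-L\"of randomness under addition modulo 2.
The random lists in the proof of Proposition~\ref{cond}, with their r.e.\ set of exceptions, are modelled on Muchnik \cite{muchnik}.

Logarithms have base 2, \(H\) is Shannon entropy, and \(H_2\) is the binary entropy function.
We use standard facts on \(K\) and randomness from \cite{lv,dh}.
In particular, changing at most \(tn\) bits of a string of length \(n\), where \(t\le1/2\), changes its complexity by at most \(nH_2(t)+O(\log n)\).

\section{Preservation of weak randomness}\label{sec-adm}
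Let \(\Delta(\sigma)\) be the set of sequences extending the string \(\sigma\).
A set is \emph{effectively closed} if its complement is an r.e.\ union of such cylinders.
For a computable measure \(P\), let \(\R^P\) be its set of Martin-L\"of random sequences.

\begin{lemma}\label{baire}
Let \(P\) be computable.
Suppose that each of the open sets \(O_1,O_2,\dots\) meets every effectively closed \(Q\) with \(P(Q)>0\).
Then \(\bigcap_k O_k\) meets \(\R^P\).
\end{lemma}
\begin{proof}
Fix a nonempty effectively closed \(Q_0\subset\R^P\).
An effectively closed null set contains no random sequence, so every nonempty \(Q_0\cap\Delta(\sigma)\) has positive measure.
Hence each \(O_k\) is dense in \(Q_0\), and Baire's theorem applies.
\end{proof}

Let \(S_m\) be the set of strictly increasing maps \(\rho:[m]\to\Nb\), and let \(\tau_m\in S_m\) be the restriction of \(\tau\).
Write \(x\circ\rho=x_{\rho(1)}\cdots x_{\rho(m)}\), and \(x\circ T=\{x\circ\rho:\rho\in T\}\) for \(T\subset S_m\).
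The distance \(\mathrm{dist}(\rho,\rho')\) is the number of \(j\) with \(\rho(j)\ne\rho'(j)\).
We have
\begin{equation}\label{collision}
\lambda\{x: x\circ\rho=x\circ\rho'\}=2^{-\mathrm{dist}(\rho,\rho')},
\end{equation}
because each nontrivial equation \(x_{\rho(j)}=x_{\rho'(j)}\) involves the coordinate \(\max\{\rho(j),\rho'(j)\}\), which occurs in no earlier equation.

The next lemma gives one set of compressible strings that works against all small families of selections at once.

\begin{lemma}\label{hit}
For all sufficiently large \(m\) and all integers \(0\le s\le m/4\), one can compute \(U_{m,s}\subset\{0,1\}^m\) with \(|U_{m,s}|\le2^{m-s+1}\) such that every \(T\subset S_m\) with \(|T|\le m^22^s\) satisfies
\[\lambda\{x: |x\circ T|\ge m2^s,\ (x\circ T)\cap U_{m,s}=\emptyset\}\le 1/m.\]
\end{lemma}
\begin{proof}
Put \(M=m^22^s\).
Renaming coordinates, we may assume that all maps in \(T\) take values in \([mM]\).
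For large \(m\) there are at most \((mM)^{mM}\le2^{m^2M}\) such nonempty \(T\).

Put each string into \(U\) independently with probability \(2^{-s}\).
For fixed \(T\), the displayed measure has expectation at most \(e^{-m}\le1/(2m)\).
Changing the membership of one string \(z\) changes this measure by at most \(\lambda\{x:z\in x\circ T\}\le M2^{-m}\).
McDiarmid's inequality \cite{mcd} says that a function of independent variables with differences bounded by \(c_i\) exceeds its mean by \(t\) with probability at most \(\exp(-2t^2/\sum c_i^2)\).
So the measure exceeds \(1/m\) with probability at most
\[\exp\bigl(-2^m/(2m^2M^2)\bigr)\le\exp(-2m^2M)\]
for large \(m\), since \(M^3\le m^62^{3m/4}\).

Thus some \(T\) fails with probability less than \(1/2\).
The size bound fails with probability at most \(1/2\), by Markov's inequality.
A suitable \(U\) therefore exists, and exhaustive search finds one.
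\end{proof}

For large \(m\), every \(z\in U_{m,s}\) satisfies
\begin{equation}\label{compress}
K(z)\le m-s+3\log m.
\end{equation}
For an effectively closed \(Q\), put
\[B(Q,m,s)=\{\rho\in S_m:\ \forall x\in Q\ \ x\circ\rho\notin U_{m,s}\}.\]
By compactness this set is r.e., uniformly in \(m\) and \(s\).

\begin{prop}\label{sparse}
For every \(y\) with infinitely many ones, the following are equivalent.\\
(i) For every \(\epsilon>0\) and all sufficiently large \(m\), some \(\rho\in S_m\) has \(K(\rho)\le\epsilon m\) and \(\mathrm{dist}(\rho,\tau_m)\le\epsilon m\).\\
(ii) \(x/y\in\W\) for all \(x\in\R\).\\
If \(y\) has positive lower density, both are equivalent to \(K(y_1^n)/n\to0\).
\end{prop}
\begin{proof}
(i) \(\Rightarrow\) (ii).
The function
\[x\mapsto\sum_m\sum_{\rho\in S_m}2^{m-K(\rho)-K(x\circ\rho)}\]
is lower semicomputable and has integral at most 1, so it is finite on \(\R\).
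For \(x\in\R\) this gives \(K(x\circ\rho)\ge m-K(\rho)-O(1)\), uniformly in \(m\) and \(\rho\).
Taking \(\rho\) as in (i), with \(\epsilon<1/2\), we get
\[K(x\circ\tau_m)\ge(1-\epsilon-H_2(\epsilon))m-O(\log m).\]
Since \(\epsilon\) is arbitrary, \(x/y\in\W\).

(ii) \(\Rightarrow\) (i).
Fix a rational \(0<\delta<1/4\) and put \(s=\lfloor\delta m\rfloor\).
For large \(k\), let \(O_k\) be the open set of \(x\) such that \(x\circ\tau_m\in U_{m,s}\) for some \(m\ge k\).
By (\ref{compress}) and (ii), \(\bigcap_kO_k\) misses \(\R\).
Lemma~\ref{baire} gives an effectively closed \(Q\) with \(\lambda(Q)>0\) that misses some \(O_k\).
Hence \(\tau_m\in B(Q,m,s)\) for all large \(m\).

Enumerate \(B(Q,m,s)\), and keep a map if it has distance at least \(3\delta m\) from all maps kept earlier.
Suppose that a set \(T\) of \(m2^s\) maps is kept.
By (\ref{collision}), \(|x\circ T|=m2^s\) outside a set of measure at most \(m^22^{-\delta m}\).
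Lemma~\ref{hit} then gives
\[\lambda(Q)\le 1/m+m^22^{-\delta m},\]
which is false for large \(m\).
So fewer than \(m2^s\) maps are kept, and each has complexity at most \(\delta m+O(\log m)\).
One of them is within distance \(3\delta m\) of \(\tau_m\).
This proves (i).

Finally, let \(y\) have positive lower density, so that \(\tau(m)=O(m)\).
If \(K(y_1^n)=o(n)\), then \(K(\tau_m)=o(m)\) and (i) holds.
Conversely, take \(\rho\) as in (i), with \(m=N_n\) and \(\epsilon<1/4\).
The ranges of \(\rho\) and \(\tau_m\) differ in at most \(2\epsilon n\) places.
Therefore \(K(y_1^n)\le(\epsilon+H_2(2\epsilon))n+O(\log n)\), and \(K(y_1^n)/n\to0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
(i) \(\Rightarrow\) (ii).
This is the argument of \cite{tak1}.
Describing \(y_1^n\), then the selected bits, then the remaining bits, we obtain
\[K(x_1^n)\le K(y_1^n)+K(x_1^n/y_1^n\mid y_1^n)+n-N_n+O(1).\]
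For \(x\in\W\) the conditional complexity therefore lies between \(N_n-o(n)\) and \(N_n+O(1)\).
Since \(n=O(N_n)\), (ii) follows.

(ii) \(\Rightarrow\) (iii).
Removing a condition cannot lower complexity by more than a constant, and \(x_1^n/y_1^n\) runs through all nonempty prefixes of \(x/y\).

(iii) \(\Rightarrow\) (i).
Since \(\R\subset\W\), Proposition~\ref{sparse} reduces the claim to showing that the lower density is positive.
If it is 0, then \(\tau(j)/j\) is unbounded.
Choose \(j_k\) with \(j_{k+1}>2j_k\) and \(\tau(j_k)\ge kj_k\), and let
\[A=\{\tau(j): j_k<j\le2j_k\text{ for some }k\}.\]
For \(\tau(j_k)\le n<\tau(j_{k+1})\) we have \(|A\cap[n]|\le2j_k\le2n/k\), so \(A\) has density 0.
Setting the bits of a member of \(\R\) to 0 on \(A\) therefore gives some \(x\in\W\).
The first \(2j_k\) bits of \(x/y\) have complexity at most \(j_k+O(\log j_k)\), contrary to (iii).
\end{proof}

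\section{Loss of complexity}\label{sec-loss}
We first treat the conditional loss.
For a computable measure \(P\) and \(v\in\{0,1\}^n\), let \(P_v(z)=P\{x:x_1^n/v=z\}\).
With \(v=y_1^n\) and \(z=x_1^n/v\), define
\[C_n^P(x,y)=-\log P_v(z)-K(z\mid v).\]
In particular, \(C_n^\lambda(x,y)=N_n-K(x_1^n/y_1^n\mid y_1^n)\).

\begin{prop}\label{cond}
Let \(P\) be computable and \(\gamma>0\) rational, with \(P(\sigma b)\le2^{-\gamma}P(\sigma)\) for all strings \(\sigma\) and bits \(b\).\\
(a) For all \(x\), \(y\) and \(n\),
\[C_n^P(x,y)\le K(y_1^n)-\log P(x_1^n)-K(x_1^n)+O(1).\]
(b) For every \(y\) and every infinite \(I\subset\Nb\) there is \(x\in\R^P\) such that, for infinitely many \(n\in I\),
\begin{equation}\label{condlow}
C_n^P(x,y)\ge\min\{K(y_1^n),\gamma N_n\}-9\log n.
\end{equation}
\end{prop}
\begin{proof}
The hypothesis implies that \(\gamma\le1\) and that \(P\) has full support.
Conditioning on the past at each selected position gives \(P_v(z)\le2^{-\gamma|z|}\).

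(a) Describe \(v\), then \(z\) given \(v\), and then \(x_1^n\) given both.
The last step takes at most \(\log(P_v(z)/P(x_1^n))+O(1)\) bits.

(b) For \(1\le k\le n\), let \(V\) be the set of \(v\in\{0,1\}^n\) with at least \(k/\gamma\) ones.
For \(v\in V\), compute rational weights \(q_v(z)\) between \(P_v(z)\) and \(2P_v(z)\).
Each is at most \(2^{1-k}\), and their sum is at most 2.
Group the strings \(z\) greedily into \emph{cells}, closing a cell once its weight reaches \(2^{1-k}\).
After adding empty cells we have exactly \(2^k\) cells, each of weight at most \(2^{2-k}\).
Through \(x\mapsto x_1^n/v\) we also regard the cells as a partition of \(\Omega\).

We claim that for \(n\ge64\) one can compute, from \(n\) and \(k\), a list of \(n^3\) cells for each \(v\in V\) with the following property.
Whenever \(T\subset V\) and \(|T|=2^k\), the cells listed for the members of \(T\) cover a set of \(P\)-measure greater than \(1-1/n\).

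Choose all entries independently and uniformly.
Fix \(T\), and reveal its \(n^32^k\) entries one at a time.
Call a step successful if it covers new measure at least \(2^{-k}/(2n)\), or if the uncovered measure is already below \(1/n\).
While the uncovered measure is at least \(1/n\), the newly covered measure has conditional mean at least \(2^{-k}/n\) and is at most \(2^{2-k}\).
So every step succeeds with conditional probability at least \(1/(8n)\).
The number of successes thus dominates a binomial variable of mean \(n^22^k/8\).

If the property fails for \(T\), there are at most \(2n2^k\) successes, which is less than half of this mean.
By Chernoff's bound this has probability at most \(\exp(-n^22^k/64)\le\exp(-n2^k)\).
There are at most \(2^{n2^k}\) sets \(T\), so suitable lists exist.
The property consists of finitely many strict inequalities between computable reals, so a search finds such lists.
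The claim follows.

Let \(Q\) be effectively closed with \(P(Q)>0\), and let \(n\) be large.
Call \(v\in V\) \emph{bad} if all its listed cells miss \(Q\).
Since \(P(Q)>1/n\), fewer than \(2^k\) strings are bad.
They can be enumerated from \(n\) and \(k\), so each has complexity at most \(k+3\log n\).

Now take \(v=y_1^n\) and
\[k=\lfloor\min\{K(v)-4\log n,\ \gamma N_n\}\rfloor.\]
If \(k<1\), every \(x\) satisfies (\ref{condlow}), because \(C_n^P\ge-O(1)\).
Otherwise \(v\in V\) and \(v\) is not bad, so some \(x\in Q\) lies in a cell listed for \(v\).
Given \(v\), we specify \(k\) and this cell with \(4\log n+O(1)\) bits.
The weights \(2^{k-2}q_v(z)\) have sum at most 1 on the cell.
Hence \(z=x_1^n/v\) satisfies
\[K(z\mid v)\le-\log P_v(z)-k+4\log n+O(1),\]
which gives (\ref{condlow}).

Thus, for each \(j\), the open set of \(x\) satisfying (\ref{condlow}) for some \(n\in I\) with \(n\ge j\) meets \(Q\).
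Lemma~\ref{baire} completes the proof.
\end{proof}

Formula (\ref{exact}) follows by taking \(P=\lambda\), \(\gamma=1\), and a set \(I\) along which \(K(y_1^n)/N_n\) tends to its upper limit.

The proposition also extends the equivalence in \cite{tak1} to other sources.
Let \(P\) satisfy its hypothesis, as does any computable Markov chain with positive initial and transition probabilities, and let \(y\) have positive lower density.
Then \(K(y_1^n)=o(n)\) if and only if \(C_n^P(x,y)=o(n)\) for all \(x\) with \(K(x_1^n)=-\log P(x_1^n)+o(n)\).

We return to the uniform measure and consider the unconditional loss
\[D_n(x,y)=N_n-K(x_1^n/y_1^n)\le C_n^\lambda(x,y)+O(1).\]
Let \(\varphi(t)=2t+H_2(t)\) for \(0\le t\le1/2\).
This function increases from 0 to 2, and \(\varphi^{-1}(\alpha)\sim\alpha/\log(1/\alpha)\) as \(\alpha\to0\).
We need a precise count of the selections that avoid \(U_{m,s}\).

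\begin{lemma}\label{count}
Let \(m,s\) be as in Lemma~\ref{hit}, let \(0<\eta\le1/8\), and let \(Q\) be effectively closed with \(\lambda(Q)\ge1-\eta\).
Let \(B\subset B(Q,m,s)\) be a nonempty set of maps with values in \([n]\), and put
\[\ell=(s+\log m+3)/(1-4\eta).\]
If \(\ell\le n/2\), then \(\log|B|\le n\varphi(\ell/n)\).
If all maps in \(B\) have gaps at most \(G\), then \(\log|B|\le(2+\log G)\ell\).
\end{lemma}
\begin{proof}
Let \(\rho\) be uniformly distributed on \(B\).
In \(H(x\circ\rho)\) below, \(x\) is fixed and only \(\rho\) is random.
We first show that
\begin{equation}\label{entup}
\int_Q H(x\circ\rho)\,d\lambda(x)\le s+\log m+3.
\end{equation}
Put \(L=m2^s\) and \(M=mL\), and let \(T\) be the set of values of \(M\) further independent copies of \(\rho\).
Among \(M+1\) strings with at most \(L\) distinct values, at most \(L\) occur exactly once.
By exchangeability, for each \(x\),
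\[\Pr(|x\circ T|<L,\ x\circ\rho\notin x\circ T)\le\frac{L}{M+1}\le\frac1m.\]
Condition on \(T\), and on whether both \(|x\circ T|<L\) and \(x\circ\rho\in x\circ T\) hold.
This gives
\begin{align*}
H(x\circ\rho)&=H(x\circ\rho\mid T)\\
&\le 1+\log L+m\Bigl(\frac1m+\Pr(|x\circ T|\ge L)\Bigr).
\end{align*}
Since \(T\subset B(Q,m,s)\), Lemma~\ref{hit} shows that the last probability has integral at most \(1/m\) over \(Q\).
This proves (\ref{entup}).

Next we bound the same integral from below.
Fix \(j\) and the past \(\rho(1),\dots,\rho(j-1)\).
Let \(p\) be the conditional law of \(\rho(j)\), let \(i_j\) be the least of its most likely values, and put
\[q_j=1-p(i_j),\qquad w_j(x)=\sum_{i:\,x_i\ne x_{i_j}}p(i).\]
The bit \(x_{\rho(j)}\) has conditional entropy \(H_2(w_j(x))\).
We have \(0\le w_j\le q_j\), \(\int w_j\,d\lambda=q_j/2\), and
\[\int4w_j(1-w_j)\,d\lambda=1-\sum_ip(i)^2\ge q_j.\]
We use the inequality \(H_2(w)\ge4w(1-w)\) and, when \(q_j>0\), the concavity bound \(H_2(w_j)\ge(w_j/q_j)H_2(q_j)\).
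These two lower bounds are at most \(4q_j\) and \(H_2(q_j)\), respectively.
Removing the complement of \(Q\) therefore leaves
\begin{align*}
\int_QH_2(w_j)\,d\lambda&\ge(1-4\eta)q_j,\\
\int_QH_2(w_j)\,d\lambda&\ge(\tfrac12-\eta)H_2(q_j).
\end{align*}
For fixed \(x\), the past of \(\rho\) determines the earlier bits of \(x\circ\rho\).
The chain rule thus gives \(H(x\circ\rho)\ge\sum_j\E H_2(w_j(x))\), where \(\E\) averages over the past.
Together with (\ref{entup}), this yields
\begin{equation}\label{errors}
\sum_j\E q_j\le\ell,\qquad \sum_j\E H_2(q_j)\le2\ell.
\end{equation}

Let \(F=\{\rho(j):\rho(j)\ne i_j\}\), a random subset of \([n]\).
By (\ref{errors}), \(\E|F|\le\ell\).
If \(\ell\le n/2\), subadditivity and concavity give \(H(F)\le nH_2(\ell/n)\).
Given \(F\) and the past, \(\rho(j)\) is determined by whether it equals \(i_j\): if it does not, it is the least element of \(F\) above \(\rho(j-1)\), where \(\rho(0)=0\).
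Hence \(H(\rho\mid F)\le\sum_j\E H_2(q_j)\le2\ell\), and
\[\log|B|=H(\rho)\le2\ell+nH_2(\ell/n).\]

If the gaps are at most \(G\), then \(\rho(j)\) has at most \(G\) possible values given the past.
Its conditional entropy is at most \(H_2(q_j)+q_j\log G\).
Summing and using (\ref{errors}) gives the second bound.
\end{proof}

\begin{prop}\label{uncond}
Let \(y\) have lower density \(d>0\).\\
(a) Put \(\alpha=\limsup K(y_1^n)/n\) and
\[\beta=\sup_{x\in\W}\ \limsup_{n\to\infty}D_n(x,y)/n.\]
Then \(\min\{\varphi^{-1}(\alpha),d/4\}\le\beta\le\alpha\).\\
(b) If \(y\) has gaps at most \(G\), then for every infinite \(I\subset\Nb\) there is \(x\in\R\) such that, for infinitely many \(n\in I\),
\[D_n(x,y)\ge\frac{K(y_1^n)}{4\log(2G)}-8\log n.\]
\end{prop}
\begin{proof}
We begin with a step common to both parts.
Fix \(0<\eta\le1/8\) and an effectively closed \(Q\) with \(\lambda(Q)>0\).
By the Lebesgue density theorem, \(Q\) has relative measure at least \(1-\eta\) in some \(\Delta(\sigma)\).
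Let \(Q'\) consist of the sequences that lie in \(Q\) after their first \(|\sigma|\) bits are replaced by \(\sigma\).
Then \(Q'\) is effectively closed and \(\lambda(Q')\ge1-\eta\).

Let \(n\) be large, \(m=N_n\), and \(0\le s\le m/4\).
Let \(B\) consist of the maps in \(B(Q',m,s)\) with values in \([n]\); in part (b) we also require gaps at most \(G\).
If \(\tau_m\in B\), its index in the enumeration of \(B\), together with \(n,m,s\) and the length of the index, gives
\begin{equation}\label{alt1}
K(y_1^n)\le\log|B|+5\log n.
\end{equation}
Otherwise \(x'\circ\tau_m\in U_{m,s}\) for some \(x'\in Q'\).
Replacing the first \(|\sigma|\) bits of \(x'\) by \(\sigma\) affects only the first \(|\sigma|\) selected bits.
By (\ref{compress}), some \(x\in Q\) then satisfies
\begin{equation}\label{alt2}
D_n(x,y)\ge s-4\log n.
\end{equation}

(a) Proposition~\ref{cond}(a) gives \(\beta\le\alpha\).
Also \(\beta\ge0\), since \(D_n\ge-2\log n\) for large \(n\).
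Let \(0<t<\min\{\varphi^{-1}(\alpha),d/4\}\).
Choose \(\eta\) so that \(t'=t/(1-4\eta)<\varphi^{-1}(\alpha)\), and take \(s=\lfloor tn\rfloor\).
By Lemma~\ref{count}, \(\tau_m\in B\) implies \(K(y_1^n)\le(\varphi(t')+o(1))n\).
This fails for infinitely many \(n\).
So for every \(Q\) there are arbitrarily large \(n\) at which some \(x\in Q\) satisfies (\ref{alt2}).
By Lemma~\ref{baire}, a single \(x\in\R\) satisfies (\ref{alt2}) infinitely often.
Hence \(\beta\ge t\).

(b) Put \(c=4\log(2G)\), \(\eta=1/8\) and
\[s=\lfloor K(y_1^n)/c-3\log n\rfloor.\]
If \(s<0\), the required inequality holds for every \(x\), since \(D_n\ge-2\log n\).
Suppose that \(s\ge0\).
Listing the gaps gives \(K(y_1^n)\le m\log G+3\log n\), so \(s\le m/4\).
If \(\tau_m\in B\), then (\ref{alt1}) and Lemma~\ref{count} give
\begin{align*}
K(y_1^n)&\le c(s+\log n+3)+5\log n\\
&\le K(y_1^n)-c(2\log n-3)+5\log n.
\end{align*}
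This is impossible for large \(n\), since \(c\ge4\).
So some \(x\in Q\) satisfies (\ref{alt2}), and hence the required inequality.
This holds for every \(Q\) and all large \(n\), and Lemma~\ref{baire} applies as before.
\end{proof}

Because the errors are logarithmic, we obtain a Kamae theorem at every scale down to \(\log n\).

\begin{cor}\label{scales}
Let \(f(n)\ge\log n\), and let \(y\) have positive lower density.
The following are equivalent.\\
(i) \(K(y_1^n)=O(f(n))\).\\
(ii) \(C_n^\lambda(x,y)\le O(f(n))\) for every \(x\) with \(K(x_1^n)\ge n-O(f(n))\).\\
If \(y\) has bounded gaps, \(C_n^\lambda\) may be replaced by \(D_n\).
\end{cor}
\begin{proof}
Proposition~\ref{cond}(a) gives (i) \(\Rightarrow\) (ii) in both versions.
If (i) fails, choose \(I\) along which \(K(y_1^n)/f(n)\to\infty\).
Since \(K(y_1^n)=O(N_n)\), Proposition~\ref{cond}(b) gives \(x\in\R\) violating (ii).
For bounded gaps and \(D_n\), use Proposition~\ref{uncond}(b).
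\end{proof}

\section{Examples}\label{sec-ex}
\begin{example}
Cut \(\Nb\) at points \(n_k\) with \(n_{k+1}/n_k\to\infty\).
On alternate intervals let \(y\) agree with a fixed member of \(\R\) and with \(0101\cdots\).
Then \(y\) has density \(1/2\), and \(K(y_1^n)/n\) has lower limit 0 and upper limit 1.
So \(y\) is not weakly random for any measure in the sense of \cite{tak1}.
By (\ref{exact}), some \(x\in\R\) has \(\liminf K(x_1^n/y_1^n\mid y_1^n)/N_n=0\).
By Proposition~\ref{sparse}, some \(x\in\R\) has \(x/y\notin\W\).
\end{example}

\begin{example}
Let \(b_j=2^{a_j}\), where either \(a_j=a\ge1\) for all \(j\), or \(a_j=\lfloor\log j\rfloor\).
The \(j\)th block of \(y\) is a run of \(b_j\) ones, followed by a word of length \(b_j\) with a single one.
The position of that one is given by the next \(a_j\) bits of a fixed member of \(\R\).
The lower density is at least \(1/2\).
If \(J_n\) blocks meet \([n]\), then
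\[K(y_1^n)=\sum_{j\le J_n}a_j+O(\log n).\]
All but at most \(J_n\) bits of \(x_1^n/y_1^n\) come from the runs, and their places in both \(x\) and \(x/y\) are computable.
Hence, for every \(x\),
\[D_n(x,y)\le J_n+n-K(x_1^n)+O(\log n).\]

In the first case \(\alpha=a2^{-a-1}\) and \(\beta\le\alpha/a\), and \(a\sim\log(1/\alpha)\) as \(a\to\infty\).
So the lower bound in Proposition~\ref{uncond}(a) is asymptotically attained, including its constant.
The gaps are at most \(G=2^a\), so the order \(1/\log G\) in part (b) is also optimal.

In the second case \(J_n=\Theta(\sqrt n)\), while \(K(y_1^n)=\Theta(\sqrt n\log n)\).
Taking \(f(n)=2\sqrt n\) shows that bounded gaps cannot be dropped from the last sentence of Corollary~\ref{scales}.
\end{example}

\begin{example}
Let \(a\) be large, \(b=2^a\) and \(r=\lfloor a-\log a\rfloor\).
Draw \(x\) from \(\lambda\), cut it into blocks of length \(2br\), and cut the second half of each block into \(b\) words of length \(r\).
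Let \(y\) select the first half of each block and one of these words.
The word is chosen uniformly among those equal to \(0^r\) if there are any, and among all \(b\) words otherwise, independently for different blocks.

By symmetry the chosen indices are independent and uniform.
So almost surely \(x\in\R\), \(\alpha=a/(2br)\), and the chosen words equal \(0^r\) with limiting frequency at least \(1-e^{-a}\).
Encode each chosen word by one flag bit, followed by the word itself if it is nonzero.
This gives
\[\beta/\alpha\ge\bigl(r(1-e^{-a})-1\bigr)/a,\]
which tends to 1 as \(a\to\infty\).
The upper bound in Proposition~\ref{uncond}(a) is therefore asymptotically attained too, again with density above \(1/2\) and \(\alpha\to0\).
\end{example}

\end{document}
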